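# SAMPLED-DATA BOUNDARY CONTROL OF LINEAR PDES: A NECESSARY AND SUFFICIENT CONDITION FOR THE EMULATION OF COMPACT FEEDBACK LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the linear plants for which every exponentially stabilizing compact state feedback survives a sufficiently fast Zero-Order-Hold (ZOH) implementation. The plant is given by an arbitrary strongly continuous semigroup on a complex Hilbert space and by an unbounded control operator, which need not be admissible. It is assumed to have at least one such feedback. The necessary and sufficient condition is that the input-to-state transfer function be bounded on a right half-plane. Under this condition, every decay rate below the nominal one is retained for arbitrary schedules with sufficiently small gaps. The estimate covers all initial states when the gaps are bounded below, and it is uniform over all schedules when the initial state is regular or the control operator is admissible. We also show that a backstepping controller with sufficiently large gain destabilizes a damped Schrödinger equation along a sequence of sampling periods tending to zero.

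## 1. Introduction

A feedback law designed in continuous time is usually implemented by *emulation*: it is evaluated at sampling times and held constant in between. For linear finite-dimensional systems, this preserves exponential stability under every sufficiently fast schedule. Karafyllis and Krstic proved the same for boundary controllers of 1-D parabolic Partial Differential Equations (PDEs) in [9], and of a first-order hyperbolic PDE with non-local terms in [8]. They pointed out in [8] that no general result of this kind, covering boundary feedback and non-periodic schedules, was available for PDEs.

The closest earlier work is that of Logemann, Rebarber and Townley [12]. They observed that non-compact feedback operators lead to easy counterexamples. For compact feedback and periodic sampling, they justified emulation when the control operator is bounded and when the semigroup is analytic. Rebarber and Townley gave an example in which emulation fails [13], and sufficient conditions for Riesz spectral systems [14]. Later work treats $2\times2$ hyperbolic systems [4], strong and polynomial stability [18,19], Lipschitz nonlinearities [10], Lyapunov conditions for impulsive models [3] and event-triggered control with bounded control operators [1]. To our knowledge, the class of plants for which emulation is always valid has not been identified.

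Theorem 2.1 identifies this class for compact feedback on Hilbert spaces: it consists of the plants whose transfer function from the input to the state is bounded on a right half-plane. This one condition contains both cases of [12], all admissible control operators, and mixtures of parabolic and hyperbolic dynamics. When it holds, one maximum sampling period serves all schedules, however irregular. When it fails, some stabilizing compact feedback loses stability under arbitrarily fast periodic sampling.

Each direction has its own difficulty. The condition controls the state only in the mean square, whereas a sampler reads it at single instants, so sufficiency requires a regularity estimate that is uniform over schedules. For necessity, we must construct a feedback that is harmful under sampling and still generates a stable semigroup in continuous time, without using any basis of eigenfunctions.

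Section 2 contains the statements and Section 3 their proofs. Section 4 treats the Schrödinger equation, and Section 5 concludes.

**Notation.**

* $X$ and $U$ are complex Hilbert spaces with norms $\|\cdot\|$ and $|\cdot|$. $\mathcal L(U,X)$ is the space of bounded operators, and $\operatorname{spr}$ is the spectral radius.
* $A$ generates a $C_0$-semigroup $S(t)$ on $X$. $X_{-1}$ is the completion of $X$ for the norm $\|(\lambda-A)^{-1}x\|$. The extensions of $A$ and $S(t)$ to $X_{-1}$ keep the same symbols.
* $\operatorname{osc}(z;I):=\sup_{t,t'\in I}\|z(t)-z(t')\|$, with the value $0$ when $I$ is empty.
* A step function is right continuous and piecewise constant, with finitely many jumps on bounded intervals.

## 2. Main Result

The plant is

$$\dot x(t)=Ax(t)+Bu(t),\qquad B\in\mathcal L(U,X_{-1}). \tag{2.1}$$

This is the standard form of a linear boundary control system [17, Chapter 10]. Its input-to-state transfer function and its step response are

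$$H(s):=(s-A)^{-1}B,\qquad \Phi(t):=\int_0^tS(r)B\,dr=(I-S(t))H(\lambda)+\lambda\int_0^tS(r)H(\lambda)\,dr,$$

where $\lambda$ is any point of the resolvent set of $A$. Both take values in $\mathcal L(U,X)$.

A *trajectory* is a pair $(x,u)$ in which $u$ is a step function and $x(t')=S(t'-t)x(t)+\Phi(t'-t)u(t)$ whenever $u$ is constant on $[t,t')$. Then $x$ is continuous in $X$ and satisfies the integrated form of (2.1) in $X_{-1}$.

For $F\in\mathcal L(X,U)$, let $A_F$ be the operator $A+BF$ with domain $\{x\in X: Ax+BFx\in X\}$. We call $F$ *stabilizing* if $A_F$ generates an exponentially stable $C_0$-semigroup $S_F(t)$. We then denote the resolvent of $A_F$ by $R_F(s)$, and the supremum of the exponential decay rates of $S_F$ by $\sigma_F\in(0,+\infty]$. If there are finitely many inputs, every $F\in\mathcal L(X,U)$ is compact.

A *schedule* is an increasing sequence $0=\tau_0<\tau_1<\dots$ tending to $+\infty$. The emulated controller is

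$$u(t)=Fx(\tau_i),\quad t\in[\tau_i,\tau_{i+1}). \tag{2.2}$$

Each $x_0\in X$ determines one trajectory of (2.1), (2.2) with $x(0)=x_0$. For $\tau_i=ih$, the loop is exponentially stable exactly when $\Delta_F(h):=S(h)+\Phi(h)F$ has spectral radius less than $1$.

**Theorem 2.1:** *Suppose that (2.1) has at least one compact stabilizing feedback. Then the following properties are equivalent.*

**(P1)** *$H$ is bounded on some right half-plane.*

**(P2)** *For every compact stabilizing $F$ there is $T>0$ such that $\operatorname{spr}\Delta_F(h)<1$ for all $h\in(0,T]$.*

**(P3)** *For every compact stabilizing $F$, every $\sigma\in(0,\sigma_F)$ and every $\alpha\in(0,1/2)$ there are $T,G>0$ such that, for every schedule with $\sup_i(\tau_{i+1}-\tau_i)\le T$ and all $t\ge0$, the solutions of (2.1), (2.2) satisfy*

$$\|x(t)\|\le G\,(T/\delta)^{\alpha}e^{-\sigma t}\|x_0\|\qquad\text{if }\ \delta:=\inf_i(\tau_{i+1}-\tau_i)>0, \tag{2.3}$$

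$$\|x(t)\|\le G\,e^{-\sigma t}\big(\|x_0\|+\|A_Fx_0\|\big)\qquad\text{if }\ x_0\in\operatorname{dom}(A_F). \tag{2.4}$$

Recall that $B$ is *admissible* if $\|\int_0^tS(t-r)Bu(r)dr\|\le C\|u\|_{L^2(0,t)}$ for $t\le1$. This case is much easier, and the dependence on $\delta$ disappears.

**Proposition 2.2:** *Let $B$ be admissible, let $F$ be compact and stabilizing, and let $\sigma\in(0,\sigma_F)$. There are $T,G>0$ such that $\|x(t)\|\le Ge^{-\sigma t}\|x_0\|$ for all $t\ge0$, all $x_0\in X$ and all schedules with $\sup_i(\tau_{i+1}-\tau_i)\le T$.*

Three ideas underlie the proof of Theorem 2.1.

**Idea 1:** Under (P1), the nominal loop has a finite $L^2$ gain from the sampling error to the state. This suggests a small-gain argument, as in [8]. Since sampling is unbounded on $L^2$, we measure signals by their mean-square oscillations at all dyadic time scales.

**Idea 2:** A value read after many short gaps may be held during a long one, so errors could accumulate over many scales. We exclude this by approaching each instant through geometrically shrinking intervals, on which the roughness of the state contracts.

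**Idea 3:** If (P1) fails, feedbacks of vanishing norm produce loop gains of order one near very high frequencies. The resolvent identity prevents the range of such a gain from being rotationally symmetric. A ZOH rotates the gain, so it can move the critical point into this range. Infinitely many of these feedbacks, at widely separated frequencies, are then added together.

**Remark 2.3:**

**(i)** (P1) holds for admissible $B$ [17, Section 4.4]. It holds for every $B$ when $S(t)$ is analytic, because $H(s)=H(\lambda)+(\lambda-s)(s-A)^{-1}H(\lambda)$. It is preserved by parallel connections and by bounded perturbations of $A$. For example, it covers a heat equation and a transport equation in $L^2(0,1)$, both with Dirichlet control, coupled by arbitrary bounded non-local terms.

**(ii)** If the nominal loop is finite-time stable, then $\sigma_F=+\infty$. The arbitrarily fast decay found in [8] therefore occurs, in the norm of $X$, for every compact finite-time stabilizer of a plant satisfying (P1).

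**(iii)** When (P1) fails, particular feedbacks may still survive sampling. However, if $S(t)$ is exponentially stable, the proof produces compact stabilizing feedbacks of arbitrarily small norm with $\operatorname{spr}\Delta_F(h)>1$ along a sequence $h\to0$.

**(iv)** Unlike [8], we give neither sup-norm estimates nor an explicit value of $T$. The factor $(T/\delta)^\alpha$ is not claimed to be optimal. The positive results apply to real plants by complexification, while the destabilizing feedback is in general complex.

## 3. Proof of Theorem 2.1

Clearly (P3) implies (P2). We prove (P1)$\Rightarrow$(P3) by means of Facts I–IV, and (P2)$\Rightarrow$(P1) by means of Facts I and V–IX. Standard semigroup theorems are used in the form given in [6].

**Fact I:** *Let $F$ be compact and stabilizing.*

*(i) For every $\varepsilon>0$ there is $L>0$ such that every trajectory satisfies, for $t\le t'$,*

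$$|F(x(t')-x(t))|\le\varepsilon\|x(t')-x(t)\|+L\int_t^{t'}(\|x\|+|u|)\,dr. \tag{3.1}$$

*(ii) For $\operatorname{Re}s>-\sigma_F$ there is a unique $H_F(s)\in\mathcal L(U,X)$ with $(s-A-BF)H_F(s)=B$. It satisfies*

$$H_F(s)-H_F(z)=(z-s)R_F(s)H_F(z)=(z-s)R_F(z)H_F(s), \tag{3.2}$$

*and, if $s$ is also in the resolvent set of $A$,*

$$H_F(s)=H(s)(I+FH_F(s)). \tag{3.3}$$

*(iii) (P1) implies that $H_F$ is bounded on $\operatorname{Re}s\ge-\sigma$ for each $\sigma<\sigma_F$. Conversely, boundedness of $H_F$ on $\operatorname{Re}s\ge0$ implies (P1).*

**Proof of Fact I:** Since $F$ is compact and $\operatorname{dom}(A^*)$ is dense, $F=F_1+F_2$ with $\|F_2\|\le\varepsilon$ and $F_1\in\mathcal L(X_{-1},U)$. Applying $F_1$ to (2.1) gives (3.1). Applying it to $sH=AH+B$ gives

$$\|FH(s)\|\le\varepsilon\|H(s)\|+L(1+\|H(s)\|)/|s|. \tag{3.4}$$

By the resolvent identity, $H$ is bounded on a real half-line. So $\|FH(z)\|\le1/2$ for large real $z$, and $H_F(z):=H(z)(I-FH(z))^{-1}$ solves the required equation. For other $s$, the operator $(I+(z-s)R_F(s))H_F(z)$ solves it. Uniqueness holds because $s-A_F$ is injective, and (3.2), (3.3) follow.

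Under (P1), (3.4) gives $\|FH\|\le1/2$ on a right half-plane, so $H_F$ is bounded there. Identity (3.2) with $\operatorname{Im}z=\operatorname{Im}s$ extends the bound to $\operatorname{Re}s\ge-\sigma$. Conversely, if $H_F$ is bounded, the same argument applied to $sH_F=AH_F+B(I+FH_F)$ gives $\|FH_F\|\le1/2$ on a right half-plane. Then (3.3) gives (P1). ◁

### Sufficiency

Assume (P1). By Plancherel's theorem and causality, there is $M\ge1$ such that

$$\|S(t)\|,\ \|\Phi(t)\|\le M\quad(t\le1),\qquad \|x\|_{L^2(a,b)}\le M\|u\|_{L^2(a,b)} \tag{3.5}$$

for all trajectories on $[a,b]$ with $x(a)=0$ and $b-a\le1$. In this part, $C$ denotes constants that depend only on $A,B,F,\sigma,\alpha$.

For $\eta\le1$, define the *drift* of a trajectory by

$$d(t,\eta):=\sup_{0\le r\le\eta}\|S(r)x(t)+\Phi(r)u(t)-x(t)\|=\sup_{0\le r\le\eta}\Big\|\int_0^rS(r')\big(Ax(t)+Bu(t)\big)dr'\Big\|.$$

It is a seminorm of the pair $(x(t),u(t))$, bounded by $2M(\|x(t)\|+|u(t)|)$. It is also bounded by $M\eta\|Ax(t)+Bu(t)\|$ when this vector lies in $X$. If $u$ is constant on $[t,t']$ and $t'-t\le1$, then $d(t',\eta)\le Md(t,\eta)$.

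**Fact II:** *Extend a trajectory on $[a,b]$ by zero to $t<a$. Put $\nabla_rz(t):=z(t)-z(t-r)$ and $Y_r:=\|\nabla_rx\|+|\nabla_ru|$. Then, for $t\in[a,b]$,*

$$d(t,\eta)\le2M\Big(Y_\eta(t)+\frac1\eta\int_0^\eta Y_r(t)\,dr\Big).$$

**Proof of Fact II:** If $t-\eta<a$, then $Y_\eta(t)=\|x(t)\|+|u(t)|$ and the first bound on $d$ applies. Otherwise, the means $\bar x,\bar u$ over $[t-\eta,t]$ satisfy $A\bar x+B\bar u=\eta^{-1}\nabla_\eta x(t)$. Apply the second bound to $(\bar x,\bar u)$ and the first to $(x(t)-\bar x,u(t)-\bar u)$. ◁

Let $T\le1$, let $n\ge0$ be an integer, and put $\rho_j:=2^{-j}T$ and $\kappa_j:=2^{\alpha j}(1+j)^{-2}$. Since $0<\alpha<1/2$, we have $\kappa_j\to\infty$ and

$$\sum_{i=0}^j\kappa_i\kappa_{j-i}\le C\kappa_j,\qquad\sum_{i\ge0}2^{-i/2}\kappa_{j+i}\le C\kappa_j,\qquad\kappa_i\kappa_j\le\kappa_{i+j}. \tag{3.6}$$

For a function $z$ on a compact interval $W$, a weight $\mu\in\{0,\sigma\}$ and $0\le j\le n$, define

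$$[z]_\rho^2:=\int_{\mathbb R}e^{2\mu t}\operatorname{osc}(z;[t,t+\rho]\cap W)^2dt,\qquad\Omega_j(z):=\sum_{l=j}^n\kappa_{l-j}[z]_{\rho_l},\qquad P_j(t):=\sum_{l=j}^n\kappa_{l-j}\,d(t,\rho_l).$$

The quantity $[z]_\rho$ is a weighted version of the averaged modulus of Sendov and Popov [15]. By (3.6),

$$\sum_{l=j}^n\kappa_{l-j}P_l\le CP_j,\qquad P_{j+i}\le P_j/\kappa_i, \tag{3.7}$$

and the same inequalities hold for $\Omega_j$. The next fact says that sampling is bounded for $\Omega_j$, uniformly in the schedule.

**Fact III:** *Let $t_1<\dots<t_N$ be points of $W$ with gaps at most $\rho_j$. Let $u$ be a step function on $W$ whose jumps lie among $t_2,\dots,t_N$. Let $z$ be continuous on $W$, with values in a normed space, and suppose that $|u(t_i)-u(t_k)|\le\|z(t_i)-z(t_k)\|$ for all $i,k$. Then $\Omega_j(u)\le C\Omega_j(z)$.*

**Proof of Fact III:** Let $\rho=\rho_l$ with $l\ge j$. The oscillation of $u$ on $[t,t+\rho]\cap W$ vanishes unless $(t,t+\rho]$ contains some $t_k$ with $k\ge2$. Take the least such $k$, and put $t$ in the set $\Theta_i$, where $i\ge0$ is the least integer with $t_k-t_{k-1}\le2^i\rho$. Then $i\le l-j$, and

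$$\operatorname{osc}(u;[t,t+\rho]\cap W)\le\operatorname{osc}(z;[r,r+2^{i+2}\rho]\cap W)\quad\text{for all } r\in[t-3\cdot2^i\rho,\ t-2^i\rho].$$

Any interval of length $2^{i+1}\rho$ meets $\Theta_i$ in a set of measure at most $6\rho$. This is trivial for $i=0$. For $i\ge1$, the set $\Theta_i$ is covered by intervals $[t_k-\rho,t_k)$ whose right endpoints are more than $2^{i-1}\rho$ apart.

Square the last inequality, average over $r$ and integrate over $\Theta_i$. By Fubini's theorem, $\Theta_i$ contributes at most $C2^{-i}[z]^2_{2^{i+2}\rho}\le C2^{-i}[z]^2_{2^i\rho}$ to $[u]^2_\rho$. Hence

$$[u]_{\rho_l}\le C\sum_{i=0}^{l-j}2^{-i/2}[z]_{\rho_{l-i}},$$

and (3.6) gives the claim. ◁

The following estimate is the core of the sufficiency proof. Its constants do not depend on $n$ or on the number of jumps. The iteration used to prove it is modelled on Campanato's method in elliptic regularity.

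**Fact IV:** *There are $\varepsilon_0,K_*>0$, depending only on $M$ and $\alpha$, with the following property. Let $(x,u)$ be a trajectory on $W=[a,b]$, where $b-a\le\rho_j$ and $0\le j\le n$. Suppose that the jumps of $u$ lie among points $t_1<\dots<t_N$ of $(a,b]$ with gaps at least $\rho_n$, and that for some $\lambda\ge0$*

$$|u(t_i)-u(t_k)|\le\varepsilon_0\big(\|x(t_i)-x(t_k)\|+\lambda|t_i-t_k|\big)\quad\text{for all }i,k. \tag{3.8}$$

*Then*

$$\operatorname{osc}(x;W)\le K_*\big(P_j(a)+\operatorname{osc}(u;W)+\lambda\rho_j\big). \tag{3.9}$$

**Proof of Fact IV:** We take $\mu=0$. The argument uses (3.5) and no inner product. We may therefore adjoin a scalar integrator with constant input $\lambda$, and use sum norms. This replaces $M$ by $M+1$, increases $P_j$ by at most $C\lambda\rho_j$, and reduces the problem to $\lambda=0$.

Let $K_N$ be the least constant $\ge2$ for which (3.9) holds for all such data with at most $N$ points. Then $K_0=2$. Removing the last jump preserves the hypotheses and changes $x(t)$, for $t\ge t_N$, by $\Phi(t-t_N)(u(t_N)-u(t_N^-))$. Thus $K_N\le K_{N-1}+2M$.

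We shall find $c_*>0$ and $K_*\ge2$, depending only on $M$ and $\alpha$, such that

$$\varepsilon_0K_N\le c_*\ \Longrightarrow\ K_N\le K_*. \tag{3.10}$$

The fact then follows by induction on $N$, with $\varepsilon_0:=c_*/(K_*+2M)$. Write $K=K_N$, and note that the hypotheses pass to subintervals. Below, $C$ depends only on $M$ and $\alpha$.

*Step 1: regularity of the input.* Subtract from $(x,u)$ the trajectory with initial state $x(a)$ and constant input $u(a)$. Call the remainder $(x^0,u^0)$, and let $P_l^0$ be the corresponding drift sums. The pairs $(\nabla_rx^0,\nabla_ru^0)$ are trajectories starting from zero, and $\|\nabla_ru^0\|_{L^2(W)}\le[u]_\eta$ for $r\le\eta$. Fact II and (3.5) give, for $j\le l\le n$,

$$P_l(t)\le MP_l(a)+P_l^0(t),\qquad\|P_l^0\|_{L^2(W)}\le C\Omega_l(u). \tag{3.11}$$

Apply the definition of $K$ on each interval $[t,t+\rho_l]\cap W$ and take the $L^2$ norm in $t$. We obtain $[x]_{\rho_l}\le CK(\rho_j^{1/2}P_l(a)+\Omega_l(u))$. By (3.7),

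$$\Omega_j(x)\le CK\big(\rho_j^{1/2}P_j(a)+\Omega_j(u)\big).$$

The jump at $t_1$ contributes at most $\rho_l^{1/2}\operatorname{osc}(u;W)$ to $[u]_{\rho_l}$. Fact III, with $z=\varepsilon_0x$, applies to the rest of $u$. Hence

$$\Omega_j(u)\le C\rho_j^{1/2}\operatorname{osc}(u;W)+C\varepsilon_0\Omega_j(x).$$

For small $c_*$, the last two estimates give

$$\Omega_j(u)\le C\rho_j^{1/2}\big(\operatorname{osc}(u;W)+c_*P_j(a)\big). \tag{3.12}$$

*Step 2: approach to the endpoint.* We estimate $\|x(b)-x(a)\|$. By (3.7), at the cost of a constant we may take $j\le n$ maximal with $b-a\le\rho_j$. Fix $m\ge1$ with $\kappa_m\ge4M$. Put $j_\nu:=j+\nu m$ and $r_\nu:=\rho_{j_\nu}$ for $0\le\nu\le\nu^*$, where $\nu^*$ is the last index with $j_\nu\le n$.

We set $a_0:=a$, and we shall choose $a_\nu\in[b-r_\nu,\,b-r_\nu/2]$ for $1\le\nu\le\nu^*$. Put $a_\nu:=b$ for $\nu>\nu^*$, and define

$$W_\nu:=[a_\nu,\,b-r_{\nu+1}/2]\ \ (\nu<\nu^*),\qquad W_{\nu^*}:=[a_{\nu^*},b],\qquad p_\nu:=P_{j_\nu}(a_\nu),\qquad o_\nu:=\operatorname{osc}(u;W_\nu).$$

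Then $[a_\nu,a_{\nu+1}]\subseteq W_\nu\subseteq[a_\nu,a_{\nu+2}]$, and $W_\nu$ has length at most $r_\nu$.

Suppose that $a_\nu$ has been chosen and $\nu<\nu^*$. Apply Step 1 on $W_\nu$. By (3.5), (3.7), (3.11) and (3.12), for $t\in W_\nu$,

$$P_{j_{\nu+1}}(t)\le\tfrac14p_\nu+P^0_{j_{\nu+1}}(t),\qquad\|P^0_{j_{\nu+1}}\|_{L^2(W_\nu)}\le Cr_\nu^{1/2}(o_\nu+c_*p_\nu),$$

$$\|x(t)-x(a_\nu)\|\le p_\nu+\|x^0(t)\|,\qquad\|x^0\|_{L^2(W_\nu)}\le Mr_\nu^{1/2}o_\nu.$$

The interval allowed for $a_{\nu+1}$ lies in $W_\nu$ and has length $2^{-m-1}r_\nu$. By Chebyshev's inequality, it contains a point $a_{\nu+1}$ with

$$p_{\nu+1}\le\tfrac14p_\nu+C(o_\nu+c_*p_\nu),\qquad\|x(a_{\nu+1})-x(a_\nu)\|\le p_\nu+Co_\nu.$$

The second inequality also holds for $\nu=\nu^*$, because $W_{\nu^*}$ contains at most $2^m$ jumps. For small $c_*$, summation gives

$$\|x(b)-x(a)\|+\sum_\nu p_\nu\le C\Big(p_0+\sum_\nu o_\nu\Big). \tag{3.13}$$

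*Step 3: summation of the input oscillations.* If $o_\nu\ne0$, the first point $t_i$ after $a_\nu$ lies in $(a_\nu,a_{\nu+2}]$. Each $t_i$ arises in this way from at most two indices $\nu$. If the point is $t_1$, we use $o_\nu\le\operatorname{osc}(u;W)$. If it is $t_{k+1}$ with $k\ge1$, then $a_\nu\in[t_k,t_{k+1})$ and (3.8) gives

$$o_\nu\le\varepsilon_0\operatorname{osc}(x;[t_k,t_{k+1}])+\varepsilon_0\operatorname{osc}(x;W_\nu).$$

The gaps $[t_k,t_{k+1})$ that occur here are disjoint, and each contains some $a_\nu$. So each interval $(a_\nu,a_{\nu+1})$ meets at most two of them. Consequently,

$$\sum_\nu o_\nu\le2\operatorname{osc}(u;W)+5\varepsilon_0\sum_\nu\operatorname{osc}(x;W_\nu)\le2\operatorname{osc}(u;W)+5c_*\sum_\nu(p_\nu+o_\nu).$$

For small $c_*$, this and (3.13) give $\|x(b)-x(a)\|\le C(P_j(a)+\operatorname{osc}(u;W))$, with $C$ independent of $K$. The same bound holds with any point of $W$ in place of $b$. This proves (3.10). ◁

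**Proof of (P1)$\Rightarrow$(P3):** Let $\varepsilon\le\varepsilon_0$ be small, let $L$ be given by Fact I, and then let $T\le1$ be such that $LT$ is small. All smallness requirements below involve only the constants $C$.

Fix a solution of (2.1), (2.2) and $b>0$. Take $W=[0,b]$ and $\mu=\sigma$, and choose $n$ so that the sampling times in $W$ are at least $\rho_n$ apart. Let $\|\cdot\|_\sigma$ be the norm of $L^2(W;e^{2\sigma t}dt)$. Put $e:=u-Fx$ and $E:=\|x\|_\sigma+\|u\|_\sigma$. We measure the initial state by

$$q(\eta):=d(0,\eta)+\sup_{r\le\eta}\|S_F(r)x_0-x_0\|+\eta^{1/2}\|x_0\|,\qquad Z:=\|x_0\|+\sum_{l=0}^n\kappa_l\,q(\rho_l).$$

The two bounds on the drift give

$$Z\le C2^{\alpha n}\|x_0\|,\qquad\text{and}\qquad Z\le C(\|x_0\|+\|A_Fx_0\|)\ \text{ if }x_0\in\operatorname{dom}(A_F). \tag{3.14}$$

Continue the trajectory beyond $b$ with zero input. Laplace transformation gives $\hat x=R_Fx_0+H_F\hat e$ on a right half-plane. By Fact I(iii) and the Paley–Wiener theorem, $x=S_F(\cdot)x_0+\mathcal Ge$, where $\mathcal G$ is causal, shift-invariant and bounded for $\|\cdot\|_\sigma$, uniformly in $b$. Hence, for $r\le\eta\le T$,

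$$E\le C(\|x_0\|+\|e\|_\sigma),\qquad\|\nabla_rx\|_\sigma\le C\big(q(\eta)+\|\nabla_ru\|_\sigma+\|F\nabla_rx\|_\sigma\big). \tag{3.15}$$

We have $\|\nabla_ru\|_\sigma\le C([u]_\eta+q(\eta))$. By (3.1), $\|F\nabla_rx\|_\sigma\le\varepsilon\|\nabla_rx\|_\sigma+C(L\eta E+q(\eta))$. In both estimates, $q(\eta)$ accounts for the times $t<r$. For small $\varepsilon$, (3.15) and Fact II give

$$\|d(\cdot,\eta)\|_\sigma\le C\big(q(\eta)+[u]_\eta+L\eta E\big). \tag{3.16}$$

Next consider an interval $I=[t,t+\rho_l]\cap W$, with left endpoint $t^+=\max(t,0)$. By (3.1), Fact IV applies on $I$ with $\lambda=\varepsilon_0^{-1}L\sup_I(\|x\|+|u|)$. Bound this supremum by the values at $t^+$ plus the oscillations. For small $LT$ we get

$$\operatorname{osc}(x;I)\le C\Big(P_l(t^+)+\operatorname{osc}(u;I)+L\rho_l\big(\|x(t^+)\|+|u(t^+)|\big)\Big).$$

Take weighted $L^2$ norms in $t$, multiply by $\kappa_l$ and sum. By (3.7) and (3.16),

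$$\Omega_0(x)\le C\big(Z+\Omega_0(u)+LTE\big).$$

Fact III, applied with $z(t)=\big(\varepsilon x(t),\,L\int_0^t(\|x\|+|u|)\,dr\big)$ and the sum norm, gives

$$\Omega_0(u)\le C\big(\varepsilon\Omega_0(x)+LTE\big).$$

Finally, $|e(t)|\le\|F\|\operatorname{osc}(x;[t-T,t]\cap W)$, so (3.15) gives $E\le C(Z+\Omega_0(x))$. All these quantities are finite. For small $\varepsilon$ and $LT$, the last three estimates imply $E+\Omega_0(x)\le CZ$.

For $t\in[b-T,b]$ we have $\|x(b)\|\le\|x(t^+)\|+\operatorname{osc}(x;[t,t+T]\cap W)$. Taking the weighted $L^2$ norm over these $t$ yields

$$T^{1/2}e^{\sigma b}\|x(b)\|\le CZ.$$

Now (2.4) follows from (3.14). So does (2.3), since for $\delta>0$ we may take $2^n\le2T/\delta$. ◁

**Proof of Proposition 2.2:** We keep the preceding notation. By (3.1), $|e(t)|\le C(\varepsilon+LT)\|x(\tau_i)\|$ on $[\tau_i,\tau_{i+1})$. Admissibility and the variation of constants formula, averaged over the initial time when $\tau\ge1$, give

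$$\|x(\tau)\|\le C\big(\|x\|_{L^2(I)}+\|u\|_{L^2(I)}+\mathbf 1_{\{\tau<1\}}\|x_0\|\big),\qquad I=[\max(\tau-1,0),\tau].$$

Hence $\|e\|_\sigma\le C(\varepsilon+LT)(E+\|x_0\|)$. For small $\varepsilon$ and $LT$, (3.15) gives $E\le C\|x_0\|$. The displayed estimate at $\tau=b$ finishes the proof. ◁

### Necessity

We shall use the classical aliasing formula (see [2]).

**Fact V:** *Let $\operatorname{Re}s>0$, and let $e^{sh}$ lie in the resolvent set of $S(h)$. Put $\Psi:=(e^{sh}-S(h))^{-1}\Phi(h)$ and $s_l:=s+2\pi il/h$. For $F\in\mathcal L(X,U)$,*

$$F\Psi=\sum_{l\in\mathbb Z}\frac{1-e^{-sh}}{s_lh}\,FH(s_l) \tag{3.17}$$

*whenever the series converges absolutely. If $F\Psi w=w\ne0$, then $e^{sh}$ is an eigenvalue of $\Delta_F(h)$.*

**Proof of Fact V:** All $s_l$ lie in the resolvent set of $A$, by spectral inclusion. For $w\in U$, the function $e^{-st}(S(t)\Psi w+\Phi(t)w)$ is continuous and takes the value $\Psi w$ at both $0$ and $h$. By (2.1) and integration by parts, its Fourier coefficients are $(1-e^{-sh})(s_lh)^{-1}H(s_l)w$. Applying $F$ and summing at $t=0$ gives (3.17). If $F\Psi w=w\neq0$, then $\Psi w$ is the required eigenvector. ◁

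Assume from now on that (P2) holds and (P1) fails. We shall reach a contradiction.

*A reference feedback.* By (P2) and the hypothesis of the theorem, some $S(h)$ is a compact perturbation of an operator $\Delta_F(h)$ with spectral radius less than $1$. By [6, Section V.3], $X=X_+\oplus X_-$ with both subspaces invariant, where $X_+$ is finite-dimensional and carries the spectrum in $\operatorname{Re}s\ge0$, and $S(t)$ is exponentially stable on $X_-$. Let $\Pi$ be the projection onto $X_+$, and let $A_\pm,B_\pm$ be the components of $A,B$.

The pair $(A_+,B_+)$ is stabilizable. Otherwise the Hautus test would give a functional $\psi\ne0$ with $\psi\Pi\Delta_F(h)=e^{\lambda h}\psi\Pi$ and $\operatorname{Re}\lambda\ge0$. Choose $F_+$ so that $\Lambda:=A_++B_+F_+$ is Hurwitz, and put $F_0:=F_+\Pi$. In the variables $x_+$ and $x_-+A_-^{-1}B_-F_+x_+$, the operator $A_{F_0}$ is triangular, with diagonal $(\Lambda,A_-)$ and a bounded off-diagonal entry. So $F_0$ is stabilizing.

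Write $A_0,S_0,R_0,H_0$ for the objects associated with $F_0$, and put $D:=H_0(0)$. Since $(A+BF_0)D=-B$, we have

$$A_{F_0+F'}=A_0(I-DF')\quad\text{for all }F'\in\mathcal L(X,U). \tag{3.18}$$

By Fact I, $H_0$ is unbounded on $\operatorname{Re}s\ge0$. Since $H_0(s)=D-sR_0(s)D$, on this half-plane

$$\|H_0(s)\|\le C\Big(1+\frac{|s|}{1+\operatorname{Re}s}\Big). \tag{3.19}$$

Call a feedback *regular* if it has the form $\tilde FA_0^{-2}$ with $\tilde F$ bounded and of finite rank. The feedback $F_0$ is regular, because $\Pi A_0=\Lambda\Pi$. Applying (3.2) twice with $z=0$ shows that every regular $F'$ satisfies

$$\|F'H_0(s)\|=O(1/|s|)\quad\text{as }|s|\to\infty,\ \operatorname{Re}s\ge0. \tag{3.20}$$

*High-frequency feedbacks.* For each integer $n\ge1$, the function $H_0(s)/(n+s)$ is bounded on $\operatorname{Re}s\ge0$. By the Phragmén–Lindelöf principle, the supremum of its norm is approached on the imaginary axis. We can therefore choose $\omega_n\in\mathbb R$ and a unit vector $v_n\in U$ such that $m_n:=\|H_0(i\omega_n)v_n\|$ satisfies

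$$\|H_0(s)\|\le\Big(1+\frac1n\Big)m_n\frac{|n+s|}{|n+i\omega_n|},\qquad\operatorname{Re}s\ge0. \tag{3.21}$$

Since $H_0$ is unbounded, $m_n\to\infty$. By (3.19), $m_n\le C(1+|\omega_n|)$. Thus $\varepsilon_n:=m_n^{-1/2}\to0$ and $a_n:=\varepsilon_n|\omega_n|\to\infty$. Introduce the variable $\zeta$ by $s=i\omega_n+a_n\zeta$, and define

$$r_n(\zeta):=a_nR_0(s),\qquad p_n(\zeta):=H_0(s)v_n/m_n,\qquad e_n:=p_n(0),\qquad Q_n:=r_n(1),$$

$$F_nx:=m_n^{-1}\langle Q_n^2x,e_n\rangle v_n,\qquad g_n(\zeta):=\langle Q_n^2p_n(\zeta),e_n\rangle.$$

Here $\|e_n\|=1$, and $r_n$ is the resolvent of $(A_0-i\omega_n)/a_n$. These operators generate semigroups with a common bound. Each $F_n$ is regular, $\|F_n\|\to0$, and $F_nH_0(s)v_n=g_n(\zeta)v_n$.

From now on $n$ is large and constants are independent of $n$. By (3.21), (3.19) and (3.2), for $\operatorname{Re}\zeta\ge0$,

$$\|p_n(\zeta)\|\le\Big(1+\frac1n\Big)(1+\varepsilon_n|\zeta|),\qquad\|p_n(1)\|\le C\varepsilon_n,\qquad Q_n^2p_n(\zeta)=\frac{p_n(\zeta)-p_n(1)}{(1-\zeta)^2}-\frac{Q_np_n(1)}{1-\zeta}. \tag{3.22}$$

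The same relations hold with any unit vector in place of $v_n$. Using the first for $|\zeta|\le2$ and all three for $|\zeta|>2$, we obtain

$$\|Q_n^2p_n(\zeta)\|+\|F_nH_0(s)\|\le\frac{C}{1+|\zeta|}. \tag{3.23}$$

Pass to a subsequence along which $\omega_n$ has constant sign and the closures of the sets $g_n(\{\operatorname{Re}\zeta\ge0\})$ converge, in the Hausdorff metric, to a compact set $\Gamma$.

**Fact VI:** *$1\in\Gamma$ and $-1\notin\Gamma$.*

**Proof of Fact VI:** By (3.22), uniformly for real $y$,

$$g_n(iy)=(1-iy)^{-2}\langle p_n(iy),e_n\rangle+O(\varepsilon_n).$$

In particular, $g_n(0)\to1$.

Suppose that $-1\in\Gamma$. The minimum principle gives real numbers $y_n$ with $\operatorname{Re}g_n(iy_n)\le-1+o(1)$. The first bound in (3.22) forces $y_n\to0$. It then gives $\|p_n(iy_n)\|\le1+o(1)$ and $\langle p_n(iy_n),e_n\rangle\to-1$. Hence $p_n(iy_n)+e_n\to0$, and in particular $y_n\ne0$.

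Put $w:=|y_n|/4+iy_n/2$, so that $w-iy_n=\bar w$. By (3.2),

$$r_n(w)\big(e_n+p_n(iy_n)\big)=\frac{e_n-p_n(w)}{w}+\frac{p_n(iy_n)-p_n(w)}{\bar w}.$$

Multiply by $|w|^2/|y_n|$. The left side tends to zero, because $\|r_n(w)\|\le C/|y_n|$. The right side becomes $-i\operatorname{sgn}(y_n)e_n-\frac12p_n(w)+o(1)$. Thus $\|p_n(w)\|\to2$, contradicting (3.22). ◁

The frequency response of the hold is

$$\chi(\theta):=\frac{1-e^{-i\theta}}{i\theta}=e^{-i\theta/2}\,\frac{\sin(\theta/2)}{\theta/2}.$$

Observe that $\chi(\pm2\pi/N)^N\to-1$ as $N\to\infty$. Fix $\theta=\pm2\pi/N$, with the sign of $\omega_n$ and with $N\ge3$ so large that $\chi(\theta)^N\notin\Gamma$. Since $1\in\Gamma$, some power $\gamma$ of $\chi(\theta)$ satisfies

$$\gamma\in\Gamma\setminus\{0\},\qquad\chi(\theta)\gamma\notin\Gamma.$$

Put $k_*:=1/(\chi(\theta)\gamma)$ and $h_n:=\theta/\omega_n>0$. The next two facts show that gains close to $k_*$ are safe in continuous time and can be destabilizing with period $h_n$.

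**Fact VII:** *There are $C,\beta>0$ such that, for all large $n$ and all $k$ in a fixed neighborhood of $k_*$, the feedback $F_0+kF_n$ is stabilizing and its semigroup is bounded by $Ce^{-\beta t}$.*

**Proof of Fact VII:** Since $1/k_*\notin\Gamma$, the function $|1-kg_n|$ is uniformly bounded below on $\operatorname{Re}\zeta\ge0$. We drop the index from $r_n,p_n,Q_n,g_n,e_n$. Solving the resolvent equation gives

$$a_n(s-A_{F_0+kF_n})^{-1}x=r(\zeta)x+\varphi(\zeta)p(\zeta),\qquad\varphi(\zeta):=\frac{k\langle Q^2r(\zeta)x,e\rangle}{1-kg(\zeta)}. \tag{3.24}$$

We verify the generation criterion of Gomilko [7] and Shi and Feng [16]. For $f$ analytic on $\operatorname{Re}\zeta>0$, let $\|f\|_{\xi,j}$ be its $L^j$ norm on the line $\operatorname{Re}\zeta=\xi$. Define two classes by the following bounds, required for all $\xi>0$:

$$f\in\mathcal M:\ \ |f|\le C,\ \ \|f'\|_{\xi,2}\le C\xi^{-1/2};\qquad\qquad f\in\mathcal S:\ \ \|f\|_{\xi,2}\le C\xi^{-1/2},\ \ \|f'\|_{\xi,1}\le C\xi^{-1}.$$

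The Cauchy–Schwarz inequality gives $\mathcal M\cdot\mathcal S\subseteq\mathcal S$. Let $x,y$ be unit vectors. By Plancherel's theorem, $\|rx\|_{\xi,2}+\|r^*y\|_{\xi,2}\le C\xi^{-1/2}$. Also $r'=-r^2$ and $p'=-rp$. The following statements hold with constants independent of $n,k,x,y$.

1. $\langle rx,y\rangle\in\mathcal S$, since its derivative is $-\langle rx,r^*y\rangle$.
2. $g\in\mathcal M$, by (3.23) and $g'=-\langle Q^2p,r^*e\rangle$. Hence $(1-kg)^{-1}\in\mathcal M$. Moreover, $g=\langle rQp(1),e\rangle\in\mathcal S$ by (3.2), so $(1-kg)^{-1}-1\in\mathcal S$.
3. $\langle p,y\rangle/(1+\zeta)\in\mathcal M$, since $p/(1+\zeta)$ is bounded and $p'=-rp$. This function is also in $\mathcal S$, since $p=e-\zeta re$, with $1/(1+\zeta)\in\mathcal S$ and $\zeta/(1+\zeta)\in\mathcal M$.
4. $(1+\zeta)\varphi$ is a uniformly bounded constant plus an element of $\mathcal S$. This follows from 1, 2 and the identity

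$$(1+\zeta)\,rQ=Q+r(2Q-I). \tag{3.25}$$

By 1, 3 and 4, $f:=\langle rx+\varphi p,y\rangle$ belongs to $\mathcal S$. This implies $|f^{(j)}(\lambda)|\le Cj!\,\lambda^{-j-1}$ for all $\lambda>0$ and $j\ge0$. Indeed, for $j\ge1$ apply Cauchy's formula to $f'$ on the line $\xi=\lambda/(j+1)$, and for $j=0$ apply it to $f$ on the line $\xi=\lambda/2$.

These are the Hille–Yosida estimates. The domain is dense by (3.18), because $\|kDF_n\|<1$. So the operators $A_{F_0+kF_n}$ generate semigroups with a common bound.

By (3.22), (3.24) and (3.25), their resolvents are bounded on $\operatorname{Re}s\ge0$ by $C(\|R_0(s)\|+1/a_n)\le C$. The Gearhart–Prüss theorem, applied to the orthogonal sum of all these semigroups, gives a common exponential estimate. ◁

**Fact VIII:** *For every regular $F'$ there is a sequence $k_n\to k_*$ such that, for large $n$, the operator $\Delta_{F_0+F'+k_nF_n}(h_n)$ has an eigenvalue of modulus greater than $1$.*

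**Proof of Fact VIII:** Choose $\zeta_n$ with $\operatorname{Re}\zeta_n>0$ and $g_n(\zeta_n)\to\gamma$. This sequence is bounded by (3.23). We use Fact V with $s=i\omega_n+a_n\zeta_n$ and $h=h_n$. We have $|e^{sh}|>1$ and $sh\to i\theta$. The spectrum of $S(h_n)$ outside the open unit disc comes from $X_+$ and tends to $1\ne e^{i\theta}$. So $\Psi=\Psi_n$ is defined for large $n$.

There is $c>0$ such that $|s_l|\ge c|\omega_n|(1+|l|)$, and such that the $\zeta$-coordinate of $s_l$ has modulus at least $c|l|/\varepsilon_n$. By (3.3) and (3.20), $H(s_l)=H_0(s_l)(I+o(1))$, uniformly in $l$. Therefore (3.20) and (3.23) give

$$\|(F_0+F')H(s_l)\|\le\frac{C}{|\omega_n|(1+|l|)},\qquad\|F_nH(s_l)\|\le\frac{C\varepsilon_n}{|l|}\quad(l\ne0).$$

Moreover, $F_nH(s)$ is bounded and $F_nH(s)v_n=(\gamma+o(1))v_n$.

The coefficients in (3.17) are $O(1/(1+|l|))$, and the one with $l=0$ tends to $\chi(\theta)$. It follows that $E_n:=(F_0+F')\Psi_n\to0$ in norm. It also follows that $F_n\Psi_nw=\ell_n(w)v_n$, where the functionals $\ell_n$ are uniformly bounded and $\ell_n(v_n)\to\chi(\theta)\gamma$.

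Set $w_n:=(I-E_n)^{-1}v_n$ and $k_n:=1/\ell_n(w_n)$. Then $k_n\to k_*$ and

$$(F_0+F'+k_nF_n)\Psi_nw_n=E_nw_n+v_n=w_n.$$

Fact V gives the eigenvalue $e^{sh}$. ◁

It remains to add infinitely many of these feedbacks without losing continuous-time stability. We use a standard similarity for multiplicative perturbations (cf. [5]). For regular $F'$, the operator $(I-DF')A_0$ is a bounded finite-rank perturbation of $A_0$. Let $V[F'](t)$ be the semigroup it generates. If $\|DF'\|<1$, then by (3.18) its generator is similar to $A_{F_0+F'}$, through $I-DF'$.

By Fact VII, there are $C_1,\beta>0$ such that $S_0(t)$ and all $V[kF_n](t)$, with $n$ large and $k$ near $k_*$, are bounded by $C_1e^{-\beta t}$. Fix $t_0>0$ with $C_1e^{-\beta t_0}\le1/8$.

**Fact IX:** *If $F'$ is regular and $k_n\to k_*$, then, uniformly on $[0,t_0]$,*

$$\|V[F'+k_nF_n](t)-S_0(t)\|\le\max\big(\|V[F'](t)-S_0(t)\|,\ 2C_1e^{-\beta t}\big)+o(1).$$

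**Proof of Fact IX:** Put $V_n:=V[k_nF_n]$ and $\Xi:=V[F']-S_0$. The inverses of the generators of $V_n$ converge in norm to $A_0^{-1}$. By the Trotter–Kato theorem, $V_n\to S_0$ and $V_n^*\to S_0^*$ strongly, uniformly on $[0,t_0]$.

Expand $V[F'+k_nF_n]-V_n$ in the Dyson–Phillips series for the fixed finite-rank perturbation $-DF'A_0$. In every term, each factor $V_n$ is adjacent to this finite-rank operator. The terms therefore converge in norm, and the series has a common majorant. Hence

$$V[F'+k_nF_n]-S_0=\Xi+(V_n-S_0)+o(1)$$

in norm, uniformly on $[0,t_0]$.

The same series shows that $\Xi(t)$ is compact and norm-continuous. Given $\eta>0$, there is thus a finite-rank orthogonal projection $P$ with $\|\Xi-P\Xi P\|\le\eta$ on $[0,t_0]$. By the strong convergences,

$$V_n-S_0=(I-P)(V_n-S_0)(I-P)+o(1).$$

The norm of a block-diagonal operator is the larger of the norms of its blocks. Since $\eta$ is arbitrary, the claim follows. ◁

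**Proof of (P2)$\Rightarrow$(P1):** Put $F^{(0)}:=0$, and choose $\delta_0>0$ with $\delta_0\|D\|\le1/2$. We define regular feedbacks $F^{(i)}:=F^{(i-1)}+k_{n_i}F_{n_i}$ recursively, taking the gains from Fact VIII with $F'=F^{(i-1)}$. By Facts VIII and IX, we can choose $n_i$ larger than all previous indices and so large that:

1. $\Delta_{F_0+F^{(i)}}(h_{n_i})$ has an eigenvalue of modulus greater than $1$;
2. $\|V[F^{(i)}](t)-S_0(t)\|\le2C_1e^{-\beta t}+(1-2^{-i})/8$ on $[0,t_0]$;
3. $\|F^{(i)}-F^{(i-1)}\|\le2^{-i}\min(\delta_0,\dots,\delta_{i-1})$.

The eigenvalue in 1 is isolated, because the operator is a compact perturbation of $S(h_{n_i})$ and so has essential spectral radius less than $1$. Isolated parts of the spectrum persist under small perturbations. We complete the step by choosing $\delta_i>0$ so that $\operatorname{spr}\Delta_F(h_{n_i})>1$ whenever $\|F-F_0-F^{(i)}\|\le\delta_i$.

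By 3, $F^{(i)}$ converges in norm to a compact operator $F'$, and $\|F'-F^{(i)}\|\le\delta_i$ for all $i\ge0$. By 2, the semigroups $V[F^{(i)}]$ are bounded by $3C_1+1$ on $[0,t_0]$ and by $1/2$ at $t_0$. So they share an exponential decay estimate.

The inverses of their generators converge to $A_0^{-1}(I-DF')^{-1}$, which has dense range. By the Trotter–Kato theorem, $(I-DF')A_0$ generates an exponentially stable semigroup. So does the similar operator $A_{F_0+F'}$.

Thus $F:=F_0+F'$ is compact and stabilizing, while $\operatorname{spr}\Delta_F(h_{n_i})>1$ and $h_{n_i}\to0$. This contradicts (P2), and Theorem 2.1 is proved. ◁

Property (P2) entered the construction only through $F_0$. If $S(t)$ is exponentially stable, we may take $F_0=0$ and $\delta_0$ arbitrarily small. This proves the assertion in Remark 2.3(iii).

## 4. Illustrative Example

The loss of stability also occurs for a standard design. Consider the damped Schrödinger equation

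$$y_t=-iy_{zz}-c_0y,\qquad y_z(t,0)=0,\qquad y(t,1)=u(t), \tag{4.1}$$

in $X=L^2(0,1)$, with $c_0>0$. The open loop satisfies $\|S(t)\|=e^{-c_0t}$. Its eigenvalues are $-c_0+i\nu_j$, where $\nu_j=(j-\frac12)^2\pi^2$ and $j\ge1$. The transfer function is

$$H(s)=\frac{\cosh(\mu(s)z)}{\cosh\mu(s)},\qquad\mu(s)^2=i(s+c_0).$$

The backstepping design of Krstic, Guo and Smyshlyaev [11], with gain $c>0$, uses the transformation $w(z)=y(z)-\int_0^zk(z,r)y(r)dr$. The kernel solves $k_{zz}-k_{rr}=ick$, $k_r(z,0)=0$ and $k(z,z)=-icz/2$. The transformation maps (4.1) to $w_t=-iw_{zz}-(c_0+c)w$, $w_z(t,0)=0$. The feedback

$$Fy=\int_0^1k(1,r)y(r)\,dr \tag{4.2}$$

imposes $w(t,1)=0$. It has rank one and is stabilizing, with $\sigma_F=c_0+c$.

**Proposition 4.1:** *If $c>3\pi c_0/2$, there are periods $h_n\to0$ for which $\Delta_F(h_n)$ has an eigenvalue $e^{\lambda_nh_n}$ with $\operatorname{Re}\lambda_n\to\frac{2c}{3\pi}-c_0>0$.*

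**Proof:** The transformation maps $\cosh(\mu(s)z)$ to $\cosh(\mu(s+c)z)$, since both sides solve the same initial value problem in $z$. The product formula for $\cosh$ gives

$$1-FH(s)=\frac{\cosh\mu(s+c)}{\cosh\mu(s)}=\prod_{j\ge1}\Big(1+\frac{c}{s+c_0-i\nu_j}\Big).$$

The function $\Sigma(\omega):=\sum_j(1+|\omega-\nu_j|)^{-1}$ is bounded, so $|FH(s)|\le C\Sigma(\operatorname{Im}s)$ for $\operatorname{Re}s\ge0$. Since $\sum_{j\ne n}|\nu_j-\nu_n|^{-1}\to0$, we also have

$$FH(i\nu_n+\zeta)\to-\frac{c}{\zeta+c_0},$$

locally uniformly on $\operatorname{Re}\zeta>0$.

For $R\ge2$, separating the terms with $\nu_j\le2R$ gives $\int_{-R}^R\Sigma\,d\omega\le CR^{1/2}\log R$. A change of variable then shows that, for $l\ne0$,

$$\int_4^5\Sigma\big(\nu_n(1+2\pi l/\theta)\big)\,d\theta\le C(|l|\nu_n)^{-1/3}.$$

Since $3\pi/2\in(4,5)$, there are $\theta_n\to3\pi/2$ with

$$\sum_{l\ne0}|l|^{-1}\,\Sigma\big(\nu_n(1+2\pi l/\theta_n)\big)\to0.$$

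Apply Fact V with $h_n:=\theta_n/\nu_n$ and $s=i\nu_n+\zeta$. Because $\Sigma(\omega+\omega')\le(1+|\omega'|)\Sigma(\omega)$, the sum of the terms with $l\ne0$ tends to zero. Hence, locally uniformly on $\operatorname{Re}\zeta>0$,

$$1-F\Psi\to1+\frac{c\,\chi(3\pi/2)}{\zeta+c_0}.$$

The limit vanishes at $\zeta=-c_0+\frac{2c}{3\pi}(1+i)$, which has positive real part. Hurwitz's theorem and Fact V give the claim. ◁

In this example, the plant and the nominal loop are both exponentially stable, yet the sampled loop has solutions whose growth rate stays positive as $h_n\to0$. This agrees with Theorem 2.1: the $n$-th modal coefficient of $H(i\nu_n)$ has modulus $\sqrt{2\nu_n}/c_0$, so (P1) fails.

## 5. Concluding Remarks

For linear plants on complex Hilbert spaces that admit a compact stabilizing feedback, all such feedbacks can be emulated exactly when $(s-A)^{-1}B$ is bounded on a right half-plane. The test involves only the open-loop plant. When it is passed, every decay rate below the nominal one is retained under all sufficiently fast schedules, in the sense of (2.3) and (2.4).

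Two questions are not settled here. The first is the optimal dependence of the overshoot on the smallest gap when the control operator is not admissible. The second is the extension to feedback laws that use boundary traces or point measurements, which are unbounded on the state space.
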